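# Incoherence of Most Low-Frequency Graph Fourier Vectors of Bounded-Degree KNN Graphs on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed sensing from randomly chosen vertices calls for Laplacian eigenvectors with small entries. This report proves such bounds for the largest component of the $k$-nearest-neighbor (KNN) graph of $N$ uniform points on the square two-dimensional torus, where $k$ is a sufficiently large constant. For $K\le N^{2/3}/\mathrm{polylog}\,N$, with high probability all but a vanishing fraction of the first $K$ unit eigenvectors have entries bounded by $\mathrm{polylog}(N)/\sqrt N$. Every one of the first $\sqrt N$ has entries bounded by $N^{-1/2+o(1)}$. As a consequence, $\ell_1$ decoding recovers all $s$-sparse combinations of the former eigenvectors from $s\,\mathrm{polylog}\,N$ uniformly sampled vertices.

## 1 Introduction

Candès and Tao [2] and Rudelson and Vershynin [3] showed that a few random rows of an $N\times N$ orthogonal matrix form a good Compressed Sensing (CS) matrix when its entries are of order $1/\sqrt N$. Zhu and Rabbat [1] proposed to use the Laplacian eigenbasis $u_1,u_2,\dots$ of a sensor graph in this way. They measured the size of the entries one set of frequencies at a time.

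**Definition 1.** The coherence of an index set $T$ is $\mu(T)=\sqrt N\max_{i\in T}\|u_i\|_\infty$.

For a KNN graph with fixed $k$, they observed numerically that the coherence is small at low frequencies and nearly maximal at high ones. Their recovery theorem takes low-frequency incoherence as a hypothesis. This leaves a basic question: how many eigenvectors of a KNN graph are actually incoherent? There are two difficulties.

1. For fixed $k$ the graph is not a small perturbation of a regular structure, and its edges are dependent.
2. Heuristically, the disorder mixes the $i$th plane wave with about $i^2/N$ others. Beyond $i=\sqrt N$, flatness must come from cancellation among polynomially many waves.

Puy et al. [4] avoid the question by bounding only a sum of squares over the first $K$ eigenvectors. Their guarantee uses order $K\log K$ samples, however sparse the signal is. Pointwise estimates for geometric graphs were obtained by Calder, García Trillos and Lewicka [5] at growing degree, and by Armstrong and Venkatraman [6] at bounded mean degree. They compare $u_i$ with a continuum eigenfunction. In the plane, the pointwise error bound of [6] is about $i^2/\sqrt N$, which is small for $i\ll N^{1/4}$. A numerical study appears in [7]. For lattice operators with a weak independent potential, frequency concentration and delocalization are studied in [8, 9, 10]. The first difficulty is absent there.

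In this report we treat large fixed $k$ on the square torus. We prove polylogarithmic coherence for almost all indices up to $N^{2/3}/\mathrm{polylog}\,N$, well inside the mixing regime. The proof reduces the Laplacian exactly to a matrix on low frequencies and reveals the sensors one at a time. It borrows the sensitivity method for correctors [11, 12], random characteristics [13], and Zygmund's observation that lattice points on a circle have few additive relations [14]. We do not use the recovery theorem of [1].

## 2 Notation and Definition

Let $n=\sqrt N$, and let $X_1,\dots,X_N$ be independent uniform points of $\mathbb T=(\mathbb R/n\mathbb Z)^2$.

**Definition 2.** The KNN graph joins two points if either is among the $k$ nearest neighbors of the other. Its largest component is $\mathcal C$. The vectors $u_1,u_2,\dots$ form any real orthonormal eigenbasis of the combinatorial Laplacian of $\mathcal C$, in order of increasing eigenvalue.

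The proofs use a fixed $\delta\in(0,1/3]$ and a parameter $\ell$ with $\log^4N\le\ell\le N^{c}$, where $c$ is as small as needed. Constants, including those in $\lesssim$ and $\asymp$, may depend on $k$ and $\delta$. Throughout, $N$ is large.

**Definition 3.** We write $A\prec B$, or $A=\tilde O(B)$, if $|A|\le\ell^{C}B$ for a constant $C$. An event holds with overwhelming probability (w.o.p.) if its failure probability decays faster than every power of $N$.

Integrals $\int$ over $\mathbb T$ use Lebesgue measure. Inner products and norms $\|\cdot\|_q$ on $\mathbb T$ use normalized measure, and $\|\cdot\|=\|\cdot\|_2$. Put $e_p(x)=e^{2\pi i p\cdot x/n}$ for $p\in\mathbb Z^2$. Let $\nu_1\le\nu_2\le\cdots$ list the numbers $|p|^2$ with multiplicity.

**Definition 4.** For a radius $R\ge\ell$ with $R^2\lesssim N^{1-\delta}$, set
$$\omega=2\pi R/n,\quad E=\omega^2,\quad g=R^2/N,\quad M=Ng^2,\quad \kappa=p/R,$$
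$$\mathcal H=\mathrm{span}\{e_p:|p|\le 3R\},\qquad u^*(y)=\sup_x\frac{|u(x)|}{(1+\omega|x-y|)^{2}}.$$
Fix a smooth radial function $\chi(\kappa)\in[0,1]$ equal to $1$ for $|\kappa|\le2$ and to $0$ for $|\kappa|\ge3$. Put $\alpha=2\chi/(|\kappa|^2-1+2\chi^2)$. Functions of $p$ or $\kappa$ also act as Fourier multipliers.

## 3 Main Result

There is an absolute constant $k_0$ such that the following statements hold for every fixed $k\ge k_0$ and all large $N$.

**Theorem 3.1.** *There is $C=C(k)$ such that, if $\ell\ge\log^4N$ and $1\le K\le N^{2/3}\ell^{-C}$, then with probability at least $1-N^{-10}$,*
$$\#\{i\le K:\ \sqrt N\,\|u_i\|_\infty>\ell^{C}\}\le K/\ell .$$

**Theorem 3.2.** *Fix $\delta>0$. With probability at least $1-N^{-10}$, every $i\le N^{1-\delta}$ satisfies*
$$\sqrt N\,\|u_i\|_\infty\le N^{\delta}\,(1+i/\sqrt N).$$

Every unit vector has an entry of size at least $N^{-1/2}$. With $\ell=\log^4N$, the entry bound of Theorem 3.1 is therefore optimal up to logarithms.

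**Corollary 3.3.** *Consider either of the following cases.*

1. *The event of Theorem 3.1 holds, $T$ is the set of its nonexceptional indices $i\le K$, and $m\ge s\,\ell^{2C+2}$.*
2. *The event of Theorem 3.2 holds with $\delta\le1/2$, $T=\{1,\dots,\lfloor\sqrt N\rfloor\}$, and $m\ge sN^{3\delta}$.*

*Sample $m$ independent uniform vertices of $\mathcal C$. With probability at least $1-N^{-10}$ the following holds for every $x\in\mathbb R^T$. Any $x^*\in\mathbb R^T$ of least $\ell_1$ norm that reproduces the samples of $\sum_{i\in T}x_iu_i$ satisfies*
$$\|x-x^*\|_2\lesssim\|x-x_s\|_1/\sqrt s ,$$
*where $x_s$ is a best $s$-term approximation of $x$.*

The set $T$ is computed from the graph alone. In the first case it contains at least $(1-1/\ell)K$ indices, so the number of samples can be polylogarithmic in a polynomially large bandwidth.

## 4 Proof

We begin with three known tools.

**Lemma 4.1.**

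*(i) [15] Let $f$ be a function of independent variables, and obtain $f^j$ by resampling the $j$th one. For $q\ge2$,*
$$\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt q\,\Big\|\big(\textstyle\sum_j|f-f^j|^2\big)^{1/2}\Big\|_{L^q}.$$

*(ii) [16] Let $V_j$ be a Hermitian $d\times d$ martingale with $V_0=0$. Suppose its increments have norm at most $b$ and its predictable quadratic variation has norm at most $v$. Then*
$$\mathbb P(\max_j\|V_j\|\ge t)\le2d\,e^{-t^2/(2v+2bt/3)}.$$

*(iii) (Bernstein and Peetre inequalities [17].) Suppose $u$ has frequencies $|p|\prec R$. Then $|\nabla^ju|\prec\omega^ju^*$ for fixed $j$, $\|\nabla u\|_1\prec\omega\|u\|_1$, and $\|u^*\|_q\prec\|u\|_q$ for $2\le q\le\infty$. A fixed smooth compactly supported multiplier in $\kappa$ increases $u^*$ by at most a constant factor.*

For a function $z$ on $\mathcal C$, let $\partial z$ denote its increment along an edge, and let $h$ be the displacement along that edge. The symbol $\sum_{\mathcal C}$ denotes a sum over edges.

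**Lemma 4.2.** *There is a constant $\gamma\in(0,1/2]$ such that, with probability $1-e^{-c\ell}$, a configuration of $N$ or $N-1$ points is regular in the following sense.*

*(a) Unit discs contain at most $\ell$ points. Discs of radius $3\ell$ contain more than $k$ vertices of $\mathcal C$. Edges are shorter than $3\ell$.*

*(b) Components other than $\mathcal C$ have diameter $O(\ell)$. Two vertices of $\mathcal C$ at distance $r$ are joined by a path within distance $O(r+\ell)$ of them.*

*(c) Let $z$ be harmonic at the vertices of $\mathcal C\cap B(y,r)$, and let $\mathcal D(r)$ be the sum of $|\partial z|^2$ over the edges inside $B(y,r)$. For $C\ell\le r'\le r/2\le n/20$,*
$$\mathcal D(r')\lesssim(r'/r)^{2\gamma}\min\{\mathcal D(r),\ (\mathrm{osc}_{B(y,r)}z)^2\}.$$

*Proof.* Tile $\mathbb T$ by squares of side $s_0\in[\sqrt k/11,\sqrt k/10]$, grouped into $100\times100$ blocks. Call a block open if every square of the surrounding $5\times5$ blocks contains between $s_0^2/2$ and $2s_0^2$ points. The surrounding $3\times3$ blocks form its collar.

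In the collar of an open block, points in equal or adjacent squares are joined, because $7\times7$ squares hold at most $k$ points. An edge meeting an open block is shorter than $25s_0$. Otherwise the KNN disc of one endpoint would contain a disc of radius $25s_0$ inside the collar, and hence more than $k$ points. So the collars of a circuit of open blocks form a connected set that no edge jumps over.

By the Chernoff bound for unions of squares, half of $j$ given blocks are closed with probability at most $C^je^{-ckj}$, with absolute $C,c$. Sum this over paths crossing an annulus, allowing diagonal steps, and use the duality between paths and circuits [18]. For large $k$, with probability $1-e^{-c\ell}$, every annulus $B(y,2r)\setminus B(y,r)$ with $\ell\le r\le n/10$ contains $\gtrsim r$ disjoint open circuits around $y$.

Circuits with $r=\ell$ intersect when their centers are $3\ell/2$ apart. They therefore lie in a single component, and any path leaving one of them joins that component. Together with a Chernoff bound for unit discs, this proves (a) and (b).

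For (c), shrink each KNN disc by a factor of two. No point lies in more than $k+1$ of the shrunken discs, as one sees by considering the largest that contains it. Hence $\sum|h|^2\lesssim r^2$ over the edges in $B(y,r)$. Testing harmonicity against a cutoff gives, for $r\ge C\ell$,
$$\mathcal D(r/2)\lesssim(\mathrm{osc}_{B(y,r)}z)^2 .$$

Now suppose $z$ is harmonic in $B(y,3r)$. Half of the circuits above have $O(r)$ blocks, and the collars of one of these carry energy $\lesssim(\mathcal D(3r)-\mathcal D(r/2))/r$. Cauchy–Schwarz along this circuit and the maximum principle give
$$(\mathrm{osc}_{B(y,r)}z)^2\lesssim\mathcal D(3r)-\mathcal D(r/2).$$
Thus $\mathcal D(r/2)\le(1-c)\mathcal D(3r)$, and (c) follows by iteration. □

Among regular configurations, the edges at a point and its membership in $\mathcal C$ depend only on the points within distance $O(\ell)$. When we compare two graphs, we extend functions to missing vertices by their value at a nearest vertex.

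Let $Dz(y)^2$ be the sum of $|\partial z|^2$ over edges within $C\ell$ of $y$. Enlarging this constant $C$ affects the estimates below only by constant factors. Let $\tilde z$ be the bilinear interpolation of nearest-vertex values on a grid of mesh $\asymp\ell$. By (a) and (b), $|\nabla\tilde z|\prec Dz$, and $|z-\tilde z|\prec Dz$ on $\mathcal C$. The planar Sobolev inequality, which loses one logarithm, gives
$$\Big|z(x)-\frac1{|B|}\int_B\tilde z\Big|^2\prec\int_B(Dz)^2,\qquad B=B(x,r),\ r\ge\ell. \tag{1}$$
In particular $(\mathrm{osc}\,z)^2\prec\sum_{\mathcal C}|\partial z|^2$.

The corrector $\varphi:\mathcal C\to\mathbb R^2$ is the mean-zero function for which $\psi=x+\varphi$, with increments $h+\partial\varphi$, is harmonic. Define the measures
$$\mathbf m=\sum_{x\in\mathcal C}\mathrm{Dirac}_x,\qquad\mathbf a=\tfrac12\sum_{\text{oriented edges }(x,x')}(h\otimes\partial\psi)\,\mathrm{Dirac}_x ,$$
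and set both to zero on irregular configurations. By the symmetries of $\mathbb T$, their means are $\vartheta\,dx$ and $\sigma I\,dx$ for scalars $\vartheta,\sigma$. Harmonicity gives $\mathbf a(\mathbb T)=\sum_{\mathcal C}\partial\psi\otimes\partial\psi$. Moreover
$$N\le\int|\nabla\tilde\psi|^2\prec\sum_{\mathcal C}|\partial\psi|^2\le\sum_{\mathcal C}|h|^2\prec N.$$
With (a), this shows $\vartheta^{\pm1},\sigma^{\pm1}\prec1$.

**Lemma 4.3.** *W.o.p. a configuration of $N$ or $N-1$ points is good: it is regular, $|\varphi|\prec1$, and for all Lipschitz $\zeta$,*
$$\Big|\int\zeta\,d\mathbf n\Big|\prec\int\Big(\sup_{B(x,1)}|\nabla\zeta|+\frac{|\zeta(x)|}n\Big)dx, \tag{2}$$
*where $\mathbf n=\mathbf m/\vartheta-dx$ or $\mathbf n=\mathbf a/\sigma-I\,dx$.*

*Proof.* Put $A=1+\max|\partial\psi|$ on regular configurations and $A=1$ otherwise. We use Lemma 4.1(i) with $q=\log^2N$. Irregular configurations contribute at most $N^Ce^{-c\ell/q}$ to the norms, which is negligible.

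Resample $X_j$ to $X_j'$. For any $z_0$ on $\mathcal C$, harmonicity of $\psi$ and $\psi^j$ gives
$$\sum_{\mathcal C}\partial z_0\,\partial(\varphi-\varphi^j)=\Big(\sum_{\mathcal C^j}-\sum_{\mathcal C}\Big)\partial z_0\,\partial\psi^j\prec A^j\big(Dz_0(X_j)+Dz_0(X_j')\big).$$
The squares of the right side sum to $\prec\max_j(A^j)^2\sum_{\mathcal C}|\partial z_0|^2$. Also $\|\max_jA^j\|_{L^q}\lesssim\|A\|_{L^q}$. We apply this to two functionals, with $z_0$ the Riesz representative in the energy inner product.

First take the difference of $\varphi$ at the vertices nearest to two fixed points. Its mean is zero by translation invariance, and $z_0$ has energy $\prec1$ by (1). Only $\tilde O(1)$ indices $j$ change the nearest vertices, and each adds $\tilde O(A^j)$. Taking the maximum over a grid gives
$$\|\mathrm{osc}\,\varphi\|_{L^q}\prec\|A\|_{L^q}.$$
Conversely, apply Lemma 4.2(c) to $\psi$ with $r=\min(C\ell+\mathrm{osc}\,\varphi,\,n/10)$. Since $\mathrm{osc}\,\varphi\prec n$ by (1), we get $A\prec(1+\mathrm{osc}\,\varphi)^{1-\gamma}$. Hence $\|A\|_{L^q}\prec1$, and w.o.p. $|\varphi|\prec1$.

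Next take $\int b\,d\mathbf a$ with $b$ deterministic, and put $b^+(x)=\sup_{B(x,C\ell)}|b|$. Now $z_0$ has energy $\prec\int(b^+)^2$, and the changed edges add $\tilde O(A^j)(b^+(X_j)+b^+(X_j'))$. For $\mathbf m$ only local terms of this last kind occur. So w.o.p.
$$\Big|\int b\,d\mathbf n\Big|^2\prec\int(b^+)^2.$$
With $b=1$ this gives $\mathbf n(\mathbb T)\prec n$. Let $\zeta_1$ be a mollifier of unit scale and let $b=\nabla\Delta^{-1}(\zeta_1-1/N)$, so that $|b(x)|\lesssim1/(1+|x|)$. Using a fine net of translates of $b$, we get $b*\mathbf n\prec1$ everywhere. Now (2) follows from
$$\zeta_1*\mathbf n=\mathrm{div}(b*\mathbf n)+\mathbf n(\mathbb T)/N,$$
because $|\mathbf n|$ gives mass $\prec1$ to unit discs.

The same argument applies to $N-1$ points with their own means. Mark the deletion of one point by a prime. By harmonicity,
$$t_0:=\frac{|\mathcal C|-|\mathcal C'|}{\vartheta}\prec1,\qquad\Theta:=\frac{\mathbf a(\mathbb T)-\mathbf a'(\mathbb T)}\sigma=\frac1\sigma\Big(\sum_{\mathcal C}-\sum_{\mathcal C'}\Big)\partial\psi'\otimes\partial\psi\prec1. \tag{3}$$
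So those means differ from $\vartheta,\sigma$ by $\tilde O(1/N)$, which (2) absorbs. □

From now on we normalize
$$\langle f,f'\rangle_{\mathcal C}=\frac1{\vartheta N}\sum_{x\in\mathcal C}\bar f(x)f'(x),\qquad\mathcal E(f,f')=\langle f,Lf'\rangle_{\mathcal C}=\frac1{\sigma N}\sum_{\mathcal C}\overline{\partial f}\,\partial f'.$$
The operator $L$ is a multiple of the Laplacian, and we denote its eigenvalues by $\lambda_i$. Define $S:\mathbb C^{\mathcal C}\to\mathcal H$ through its adjoint $S^*u=\sqrt{2E}\,(\chi u)|_{\mathcal C}$. Put
$$\mathcal A=L-E+S^*S,\qquad H=2R^2(I-S\mathcal A^{-1}S^*),$$
with $H=0$ if the configuration is not good. For good configurations,
$$HS=2R^2S\mathcal A^{-1}(L-E). \tag{4}$$
Write $v^\sharp=v+\varphi\cdot\nabla v$ for smooth $v$. Put $f_u=(2E)^{-1/2}\alpha u$ for $u\in\mathcal H$, and $\theta=\omega^{\gamma/2}$. Since $\theta$ is at most a negative power of $N$, it is smaller than every power of $1/\ell$ that we use.

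**Lemma 4.4.** *For a good configuration, $\|S\|\lesssim\omega$ and $\mathcal A\succeq(L+E)/3$. For $u\in\mathcal H$, the error $z=\mathcal A^{-1}S^*u-f_u^\sharp$ satisfies*
$$\langle z,\mathcal Az\rangle_{\mathcal C}\prec E\|u\|^2,\qquad|z|\prec u^*,\qquad Dz\prec\theta u^*.$$
*Moreover $|Sf_u^\sharp-\chi\alpha u|\prec\omega u^*$.*

*Proof.* Write $[f]=Df+\omega|\tilde f|$. If $v$ has frequencies $\prec R$, then for any $f$ on $\mathcal C$,
$$\mathcal E(f,v^\sharp)-\langle\tilde f,-\Delta v\rangle\prec\omega^2\|v^*[f]\|_1,\qquad\langle f,v\rangle_{\mathcal C}-\langle\tilde f,v\rangle\prec\|v^*[f]\|_1 . \tag{5}$$
The second estimate is (2), and it also holds for $\langle f,v^\sharp\rangle_{\mathcal C}$. For the first, note that $\partial v^\sharp=\nabla v\cdot\partial\psi+\tilde O(\omega^2v^*)$. Testing harmonicity of $\psi$ against $\bar f\nabla v$ turns $\sum_{\mathcal C}\overline{\partial f}\,\nabla v\cdot\partial\psi$ into $-\int\overline{\tilde f}\,\nabla^2v:d\mathbf a$, up to the allowed errors. Now apply (2).

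The second estimate with $f=v$ gives $\|v\|_{\mathcal C}=(1+o(1))\|v\|$, hence $\|S\|\lesssim\omega$. Taking for $f$ the rapidly decaying kernel of $\chi$ shows that $Sv$ and $Sv^\sharp$ both equal $\sqrt{2E}\chi v+\tilde O(\omega^2v^*)$. This proves the last assertion.

For the lower bound on $\mathcal A$, put $\mathcal Q(f)=\mathcal E(f,f)+E\|f\|_{\mathcal C}^2$. Let $v$ be the orthogonal projection of $\tilde f$ onto the frequencies $|p|\le\ell^CR$. Since $\|\nabla\tilde f\|^2\prec\mathcal E(f,f)$, a large $C$ gives $E\|f-v\|_{\mathcal C}^2=o(\mathcal Q(f))$. By (5),
$$\mathcal E(f,f)\ge2\,\mathrm{Re}\,\mathcal E(f,v^\sharp)-\mathcal E(v^\sharp,v^\sharp)=\|\nabla v\|^2-o(\mathcal Q(f)).$$
Since $|\kappa|^2/2-1+2\chi^2\ge1$, it follows that
$$\langle f,\mathcal Af\rangle_{\mathcal C}\ge\tfrac12\mathcal E(f,f)+E\|v\|^2-o(\mathcal Q(f))\ge\mathcal Q(f)/3.$$

We have $(-\Delta-E+2E\chi^2)f_u=\sqrt{2E}\chi u$. So (5) gives
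$$\langle f,\mathcal Az\rangle_{\mathcal C}\prec\omega\|u^*[f]\|_1\quad\text{for all }f. \tag{6}$$
Taking $f=z$ proves the first bound on $z$.

Next take $f=\varpi^2z$, where $\varpi(x)=(1+\ell^{-C}\omega|x-y|)^{-4}$. The difference $\mathrm{Re}\langle\varpi^2z,\mathcal Az\rangle_{\mathcal C}-\langle\varpi z,\mathcal A\varpi z\rangle_{\mathcal C}$ is the quadratic form of the matrix $\frac12\mathcal A_{xx'}(\varpi(x)-\varpi(x'))^2$. By the Schur test it is at most $\ell^{-2C}\tilde O(E)\|\varpi z\|_{\mathcal C}^2$, which is absorbed for large $C$. Hence
$$\mathcal Q(\varpi z)\prec\omega^2\|\varpi u^*\|^2\prec u^*(y)^2/N,\qquad\text{so}\qquad\int_{B(y,1/\omega)}[z]^2\prec u^*(y)^2 .$$
By (1), $|z|\prec u^*$. Therefore (6) also holds with $L$ in place of $\mathcal A$.

Finally let $r=\omega^{-1/2}$. Split $z=z_0+z_1$, with $z_0$ supported in $B(y,r)$ and $z_1$ harmonic there. Testing with $z_0$ and using the Poincaré inequality for $\tilde z_0$ gives $\sum_{\mathcal C}|\partial z_0|^2\prec(\omega r)^2u^*(y)^2$. So $z_1$ has energy $\prec u^*(y)^2$ in $B(y,r)$, and Lemma 4.2(c) gives $Dz_1(y)\prec r^{-\gamma}u^*(y)$. Both contributions to $Dz(y)$ are $\prec\theta u^*(y)$. □

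The next theorem describes the effect of a single sensor. For $t=(t_0,\Theta)$ with $t_0$ real and $\Theta$ real symmetric, define an operator $\Phi(y,t)$ on $\mathcal H$ by
$$\Phi(y,t)_{pp'}=s_t(p,p')\,e_{p'-p}(y),\qquad s_t(p,p')=\alpha(\kappa)\alpha(\kappa')\big(t_0(1-|\kappa|^2-|\kappa'|^2)+\kappa^T\Theta\kappa'\big).$$
Let $\mathbb E_j$ denote expectation given $X_1,\dots,X_j$.

**Theorem 4.5.** *For each $R$ there is a Hermitian martingale $H_j=\xi+V_j$, $0\le j\le N$, which commutes with complex conjugation and satisfies $\|H-H_N\|\le N^{-6}$ w.o.p. It has the following properties.*

*(a) $V_0=0$, and $\xi$ is a deterministic even multiplier with $\xi=2R^2(1-\chi\alpha)+\tilde O(1+M)$.*

*(b) The increments are $d_j=a_j-\mathbb E_{j-1}a_j$, where for all $u,v\in\mathcal H$,*
$$\langle u,a_jv\rangle=g\langle u,\Phi(X_j,t^j(X_j))v\rangle+\tilde O\big(\theta g\,u^*(X_j)v^*(X_j)\big). \tag{7}$$
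*The field $t^j(y)\prec1$ is determined by $X_1,\dots,X_{j-1}$.*

*(c) There are deterministic laws $\pi_j$ on $\{t\prec1\}$ with $\int t_0\,d\pi_j=1+o(1)$ and the following property. Tile $\mathbb T$ by squares of side $\asymp\omega^{-3/4}$. W.o.p. the average of $t^j\otimes t^j$ over each square is $\int t\otimes t\,d\pi_j+\tilde O(\theta)$.*

*Proof.* (a) By translation invariance, $\xi=\mathbb EH$ is diagonal. The number $H_{pp}/(2R^2)$ is the minimum over $f$ of
$$\mathcal E(f,f)-E\|f\|_{\mathcal C}^2+\|e_p-Sf\|^2 .$$
By Lemma 4.4, the trial function $f=(2E)^{-1/2}\alpha e_p(1+i\omega\kappa\cdot\varphi)$ attains the minimum up to $\tilde O(E)$.

After removing a phase, the first-order term of $\partial f$ in $\omega$ is imaginary and the second-order term is real. They have no cross term in $|\partial f|^2$. By (2) with $\zeta=1$, the first two terms above therefore sum to $\alpha^2(|\kappa|^2-1)/2+\tilde O(E+1/n)$. The vector $Sf-\chi\alpha e_p$ has norm $\prec\omega$, and its $e_p$-coefficient has real part $\prec1/n$. So the third term is $(1-\chi\alpha)^2+\tilde O(E+1/n)$. The main terms add up to $1-\chi\alpha$, because
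$$\alpha(|\kappa|^2-1)/2=\chi(1-\chi\alpha). \tag{8}$$
Finally, $R^2(E+1/n)\lesssim1+M$.

(b) Delete $y=X_j$, and suppose both configurations are good. Put
$$f=\mathcal A^{-1}S^*v,\quad f'=\mathcal A'^{-1}S'^*u,\quad r=v-Sf,\quad r'=u-S'f'.$$
Let $\mathfrak q,\mathfrak q'$ be the forms of $L-E$ and $L'-E$. Then $\mathfrak q(f',f)=\langle Sf',r\rangle$ and $\mathfrak q'(f',f)=\langle r',S'f\rangle$. Therefore
$$\frac{\langle u,(H-H')v\rangle}{2R^2}=(\mathfrak q-\mathfrak q')(f',f)-\langle(S-S')f',r\rangle-\langle r',(S-S')f\rangle .$$
Each term is a sum over vertices or edges within $O(\ell)$ of $y$. There, Lemma 4.4 and (8) give
$$f=f_v(y)+\tilde O(v^*),\qquad\partial f=\nabla f_v(y)\cdot\partial\psi+\tilde O(\theta v^*),$$
$$\sqrt{2E}\chi r=E\,\big((|\kappa|^2-1)f_v\big)(y)+\tilde O(Ev^*).$$
The same holds for $f'$ and $r'$. Substituting shows that $H-H'$ satisfies (7), with the pair $t$ from (3) in place of $t^j(X_j)$.

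This $t$ is nearly local. Suppose two such pairs of good configurations agree in $B(y,\omega^{-1/2})$. They have the same $t_0$. The differences of their correctors are $\prec1$ and harmonic in the disc of half that radius. By Lemma 4.2(c) and (3), their values of $\Theta$ differ by $\tilde O(\theta)$.

Set $t=0$ if either configuration is not good. Let $t^{\rm loc}$ be the conditional expectation of $t$ given $y$ and the set of points in $B(y,\omega^{-1/2})$. It is a translation-invariant function of these data, which we extend by zero where it is undefined. W.o.p. $t-t^{\rm loc}\prec\theta$.

Let $Y_j=H-H'$ when all these events hold, and $Y_j=g\Phi(X_j,t^{\rm loc})$ otherwise. Define
$$a_j=\mathbb E_jY_j,\qquad t^j(y)=\mathbb E[\,t^{\rm loc}\mid X_1,\dots,X_{j-1},\ X_j=y\,].$$
Since $\Phi$ is linear in $t$, (7) always holds. Since $H'$ does not depend on $X_j$, the expected norm of $d_j-(\mathbb E_jH-\mathbb E_{j-1}H)$ decays faster than every power of $N$. Markov's inequality gives the bound on $H-H_N$.

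(c) The value $t^j(y)$ depends only on the points within $\omega^{-1/2}$ of $y$. Replace $X_1,\dots,X_{j-1}$ by a Poisson process with $j-1$ points on average, and let $\pi_j$ be the resulting law of $t^j(0)$. Each square splits into $\asymp\omega^{-1/2}$ cells, which form boundedly many independent families. By Hoeffding's inequality, the averages of $t^j$ and $t^j\otimes t^j$ are w.o.p. within $\tilde O(\omega^{1/4})$ of their means. Conditioning on having exactly $j-1$ points multiplies the failure probability by $O(\sqrt N)$.

It remains to show that $\mathbb Et_0=1+o(1)$. In a regular configuration, $X_1\in\mathcal C$ exactly when its component in the KNN graph of its $\lceil\ell^8\rceil$ nearest points has more than $\ell^4$ vertices. This rule is scale invariant. Given the distance to the next point, these points are independent and uniform in a disc. So $\mathbb P(X_1\in\mathcal C)$ is the same for $N$ and $N-1$ points, up to an error smaller than every power of $N$. Thus $\mathbb E|\mathcal C|-\mathbb E|\mathcal C'|=(1+o(1))\vartheta$. □

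We now confine each eigenvector to a thin annulus of frequencies. Note that $2R^2(1-\chi\alpha)$ equals $|p|^2-R^2$ times a factor in $[1/5,2]$.

For $1\le w\le N$, put $D_w=(|\xi|+w)^{-1/2}$ and $\mathcal N_w=\mathrm{Tr}\,D_w^2$. Since $\|D_wu\|_\infty\le\mathcal N_w^{1/2}\|u\|$, (7) gives
$$\|D_wd_jD_w\|\prec g\mathcal N_w,\qquad\mathbb E_{j-1}\|D_wd_jD_wv\|^2\prec g^2\mathcal N_w\|v\|^2/w .$$
Apply Lemma 4.1(ii) for dyadic $w$. W.o.p., for all $j$ and $w$,
$$\|D_wV_jD_w\|\prec\sqrt{M\mathcal N_w/w}+g\mathcal N_w . \tag{9}$$
We take these events simultaneously for all radii $R\in N^{-10}\mathbb Z$. Put $R_i^2=N\lambda_i/4\pi^2$. Call $i$ *tame* if $\#\{p:||p|^2-\nu_i|\le t\}\le\ell^3t$ for all $t\ge1$.

**Lemma 4.6.** *There is $C_1$ such that w.o.p. the following holds for all $i\le N^{1-\delta}$. If $R_i^2\le\ell^{C_1}$, then $\sqrt N\|u_i\|_\infty\prec1$. Otherwise $R_i^2\asymp i$. In that case let $R$ be the grid radius nearest to $R_i$, and let $v$ be $Su_i$ scaled to unit norm. Then*
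$$\|H_Nv\|\le N^{-5},\qquad\sqrt N\|u_i\|_\infty\prec\|v\|_\infty . \tag{10}$$
*If $i$ is also tame, then $|\nu_i-R^2|\prec1+M$ and $\|v\|_\infty^2\prec1+M$.*

*Proof.* The first claim follows from (1) on the whole torus.

Compare the two Schur complements of $\begin{pmatrix}\mathcal A&S^*\\S&I\end{pmatrix}$. They show that $L-E$ and $H$ have equally many negative eigenvalues and equally many zero eigenvalues. Whenever the bound in (9) is $o(1)$, we have
$$\xi-\tfrac12(|\xi|+w)\preceq H\preceq\xi+\tfrac12(|\xi|+w). \tag{11}$$
Take $w=R^2/2$, so that $\mathcal N_w\lesssim1$. For $R^2\gtrsim\ell^{C_1}$, the number of eigenvalues of $L$ below $E$ is then $\gtrsim R^2$. It is also at most $\dim\mathcal H\lesssim R^2$. Hence $R_i^2\asymp i$.

Replacing $L-E$ by $L-\lambda_i$ in $\mathcal A$ changes $H$ by $O(N^{-9})$. By (4), the resulting matrix annihilates $Su_i$. Also $u_i=\mathcal A^{-1}S^*Su_i+(\lambda_i-E)\mathcal A^{-1}u_i$. Lemma 4.4 now gives (10).

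Let $i$ be tame, and put $w_0=\ell^C(1+M)$ with $C$ large. We choose $C_1>C$, so that $w_0\le R^2$. Suppose $w\ge w_0$ and $|\nu_i-R^2|\lesssim w$. Then $\mathcal N_w\prec1$, so (11) applies and gives
$$\#\{\xi<-w\}<i\le\#\{\xi\le w\}.$$
Thus $|\nu_i-R^2|\le6w$. Start at $w=R^2$ and halve $w$ until it reaches $w_0$.

For $w=w_0$, use $\xi v=H_Nv-V_Nv$ to obtain
$$\|D_w^{-1}v\|\le\|D_w\xi v\|+\sqrt w\le\tfrac12\|D_w^{-1}v\|+2\sqrt w .$$
So $\|v\|_\infty\le\mathcal N_w^{1/2}\|D_w^{-1}v\|\prec\sqrt{1+M}$. □

To remove the factor $1+M$ we need an arithmetic fact. Call $(p_1,p_2,p_3,p_4)$ a *nontrivial quadruple* if its sum is zero but no two of its entries sum to zero.

**Lemma 4.7.** *Let $\Lambda=\{p\in\mathbb Z^2:||p|^2-\nu|\le W\}$, where $\Gamma\ge1$ and $C\Gamma^2\le W\le\sqrt\nu/(C\Gamma)$. Then at least one of the following holds.*

1. *Each point of $\Lambda$ lies in $O(W\log W/\Gamma)$ nontrivial quadruples from $\Lambda$.*
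2. *$|\nu-j^2/|b|^2|\lesssim\Gamma^2W$ for some $j\in\mathbb Z$ and $b\in\mathbb Z^2$ with $0<|b|\lesssim\Gamma$.*

*Proof.* In a nontrivial quadruple, the three vectors $q_l=p_1+p_l$, $l=2,3,4$, are nonzero. We have $2q_3\cdot q_4=|p_1|^2+|p_2|^2-|p_3|^2-|p_4|^2=O(W)$, and likewise for the other pairs. Also $\sum|q_l|^2=\sum|p_l|^2$, so one of them, say $q_4$, has length at least $\sqrt\nu$. The other two have components $O(W/\sqrt\nu)$ along $q_4$, so they are nearly parallel. Hence $|q_2||q_3|\lesssim W$.

The points $-p_2,-p_3\in\Lambda$ lie at distances $|q_2|,|q_3|$ from $p_1$. There are $O(r)$ points of $\Lambda$ within distance $r\ge1$ of $p_1$. Suppose every arc of the annulus of length $\sqrt W$ holds at most $\sqrt W/\Gamma$ points. Then the count improves to $O(r/\Gamma)$ for $r\gtrsim\sqrt W$. Summing over dyadic values of $\min(|q_2|,|q_3|)$ gives the first alternative.

Otherwise some arc holds more points, and two of them, $p$ and $p'$, are within distance $O(\Gamma)$. Let $b$ be the primitive vector along $p'-p$. Use a coordinate $x$ along $b$ and a coordinate $y\in\mathbb Z/|b|$ across it. From $|p'|^2-|p|^2=O(W)$ we get $x_0:=|x(p)|\lesssim W/|b|$.

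Suppose $x_0\ge C'\Gamma\sqrt W$. Then the points of the arc lie on $O(1+|b|x_0\sqrt{W/\nu})$ lines $y=\mathrm{const}$, with $O(W/(x_0|b|))$ points on each. Their number is $O(W/x_0+W^{3/2}/\sqrt\nu)$. For large $C,C'$ this is less than $\sqrt W/\Gamma$, a contradiction. So $x_0\lesssim\Gamma\sqrt W$, and $\nu=y(p)^2+O(\Gamma^2W)$. □

Put $\beta=\ell^{-b_0}$, where $b_0$ is a large constant chosen last. **The exponents hidden in $\prec$ below do not depend on $b_0$.** Set
$$w=\beta^{-6}M,\qquad\eta_*=\beta^{-4},\qquad\Lambda=\{p:|\xi(p)|\le w\}.$$
Let $\delta_y\in\mathcal H$ represent evaluation at $y$.

**Theorem 4.8.** *Suppose that $M\ge\beta^{-20}$, that $Mg\le\beta^{10}$, and that*

*(A) $\#\{p:|\xi(p)|\le t\}\prec t+M$ for all $t>0$;*

*(B) each point of $\Lambda$ lies in at most $\beta^4M$ nontrivial quadruples from $\Lambda$.*

*Then w.o.p. the following implication holds. If $H_N$ has at least $\eta/\ell^3$ eigenvalues in $[-\eta,\eta]$ for every $\eta\in[\eta_*,\eta_*M]$, then*
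$$\sup_y|\langle\delta_y,(H_N-i\eta_*)^{-1}\delta_y\rangle|\prec1 .$$

*Proof.* Let $P$ project onto the frequencies in $\Lambda$, and let $Q=I-P$. On $\Lambda$ we have $|\kappa|=1+O(\theta)$.

*Step 1: a flow of spectral parameters.* Let $Z$ be a complex symmetric $2\times2$ matrix with norm $|Z|$, and suppose the least eigenvalue $\eta$ of $\mathrm{Im}\,Z$ is positive. Let $\hat Z$ be the multiplier $\hat p^TZ\hat p$, where $\hat p=p/|p|$ and $\hat0$ is any unit vector. Define
$$G_j=(H_j-\hat Z)^{-1},\qquad\rho_j=\mathrm{Im\,Tr}\,PG_j,\qquad J_j(p)=\alpha^2\int\big(t_0^2|\kappa|^4I+\Theta\kappa\kappa^T\Theta\big)\,d\pi_{j+1},$$
$$F_j(Z)=\sum_{p\in\Lambda}J_j(p)(G_j)_{pp}+\sum_{p\notin\Lambda}J_j(p)/\xi(p).$$
A *trajectory* is a solution of $Z_{j+1}=Z_j-g^2F_j(Z_j)$. Along a trajectory, $G_j,\rho_j,\eta_j$ are evaluated at $Z_j$. On $\Lambda$ we have $I/2\preceq J_j\preceq\tilde O(1)I$, so
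$$g^2\rho_j/2\le\eta_j-\eta_{j+1}\prec g^2\rho_j . \tag{12}$$
The identity $\mathrm{Im}\,G=G^*(\mathrm{Im}\,\hat Z)G=G(\mathrm{Im}\,\hat Z)G^*$ gives
$$\|Gx\|^2,\ \|G^*x\|^2\le\mathrm{Im}\langle x,Gx\rangle/\eta . \tag{13}$$
Since $H_j$ commutes with conjugation and $\hat Z$ is even, $G_{pp}=G_{-p,-p}$.

*Step 2: bounds up to a stopping time.* For a constant $C_0$ fixed in Step 4, call $Z_0$ *admissible* if
$$\eta_0\ge\ell^{-C_0}(|Z_0|+M),\qquad|Z_0|\le2\eta_*M .$$
Apply the multipliers $1,\alpha,\alpha\kappa_1,\alpha\kappa_2,\alpha|\kappa|^2$ to $\delta_y$, and call the five results the channel vectors at $y$. The operator $\Phi(y,t)$ is a combination of their outer products, with coefficients linear in $t$.

Let $\mathcal T_Q$ consist of the images under $Q$ of all channel vectors. Let $\mathcal T$ consist of $\mathcal T_Q$, their images under $P$, and the vectors $\sqrt M e_p$ with $p\in\Lambda$.

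Fix an admissible $Z_0$. The matrix $G_0$ is diagonal, with entries $\prec1/(|\xi|+M)$. By (A), for $x,x'\in\mathcal T$,
$$\langle x,G_0x'\rangle\prec1,\qquad\sum_{p\notin\Lambda}|(G_0)_{pp}-1/\xi(p)|\prec|Z_0|/w\lesssim\beta^2 . \tag{14}$$

Stop at $j=N$, or earlier if $\eta_j<\eta_*/2$, if (9) fails, or if Theorem 4.5(c) fails for $t^{j+1}$. We claim that, except with probability $\exp(-\beta^{-1/2})$, up to and including this time
$$|\langle x,(G_j-G_0)x'\rangle|\le\begin{cases}\beta&\text{if $x$ or $x'$ lies in }\mathcal T_Q,\\ \beta^{1/2}&\text{for all }x,x'\in\mathcal T.\end{cases} \tag{15}$$
To prove this, stop also at the first failure of (15), and call the resulting time $\tau$. Let $j<\tau$, and put $\iota_j=1/\eta_j+1/M\lesssim\beta^4$.

Averaging (15) over $y$ gives $|\rho_j-\rho_0|\le\beta^{1/2}$ and $|F_j|\prec1$. Thus $|Z_j|\lesssim\beta^2w$. We also have
$$\sum_{j<\tau}g^2\iota_j\prec1 . \tag{16}$$
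Indeed, choose $C$ large. If $\rho_0\le\ell^{-C}$, then (12) keeps $\eta_j\ge\eta_0/2$. If $\rho_0>\ell^{-C}$, then (12) gives $g^2\prec\eta_j-\eta_{j+1}$, and the sum is logarithmic.

Let $u=G_jx$ or $u=G_j^*x$ with $x\in\mathcal T$. By (13)–(15),
$$\|Pu\|_\infty+\|Qu\|_\infty\prec1,\qquad\max_{p\in\Lambda}|\langle e_p,u\rangle|^2\prec1/M,\qquad\|u\|^2\prec\iota_j . \tag{17}$$
If $x\in\mathcal T_Q$, the last bound improves to $\|u\|^2\prec\beta\iota_j$.

By (9) and (A), $\|D_w(V_j-\hat Z_j)D_w\|\prec\beta^2$ and $\|D_wx\|\prec1$. Multiply the resolvent equation for $u$ by $QD_w$. This gives
$$\|QD_w^{-1}u\|\prec1+\beta^2\big(\|QD_w^{-1}u\|+\sqrt w\|u\|\big),\qquad\text{so}\qquad\|Qu\|^2\prec\beta^4\iota_j . \tag{18}$$

Expand $\|Pu\|_4^4$ in Fourier coefficients. Trivial quadruples contribute at most $3\|u\|^4$. By (B) and (17), nontrivial ones contribute $\prec\beta^4\|u\|^2$. Also $\|Qu\|_4^4\le\|Qu\|_\infty^2\|Qu\|^2$. Hence
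$$\|u\|_4^4\prec\beta^4\iota_j . \tag{19}$$

*Step 3: one step of the flow.* Write $G=G_j$, $u=G^*x$, $v=Gx'$, $a=a_{j+1}$ and $d=d_{j+1}$. The change in $H_j-\hat Z_j$ is $d+g^2\hat F_j$. By (7) and (17), the operator $G(d+g^2\hat F_j)$ has norm $\prec g$ on $(\mathcal H,\|\cdot\|_\infty)$. The resolvent series therefore gives
$$\langle x,(G_{j+1}-G)x'\rangle=-\langle u,dv\rangle+\langle u,dGdv\rangle-g^2\langle u,\hat F_jv\rangle+\tilde O(g^3). \tag{20}$$
The remainders sum to $\tilde O(Mg)$.

The first term has conditional mean zero, size $\prec g$, and conditional variance $\prec g^2\|u\|_4^2\|v\|_4^2$. The second has size $\prec g^2$. By (16) and (19), the martingale part of the sum of (20) has total variance $\prec\beta^4$. Apply Lemma 4.1(ii) and take a union bound over a fine net of $\mathcal T$ of polynomial size. The martingale part is then $O(\beta^{3/2})$, except with the claimed probability.

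For the drift, we show that
$$g^{-2}\,\mathbb E_j\langle u,dGdv\rangle-\langle u,\hat F_jv\rangle\prec\beta\|u\|\|v\|+\beta^2\iota_j . \tag{21}$$
We make four replacements, each within this error.

1. Replace $d$ by $a$, using $\|\mathbb E_ja\|\prec g$ and $\|G\|\lesssim\beta^4$. Then replace $a$ by $g\Phi$, using (7) and $\|Gav\|_\infty\prec gv^*(X_{j+1})$. The first term of (21) becomes the average over $y$ of $\langle u,\Phi G\Phi v\rangle$, with $\Phi=\Phi(y,t^{j+1}(y))$.
2. This integrand is a quadratic form in $t^{j+1}(y)$. Its coefficients are trigonometric polynomials in $y$ of degree $O(R)$, with $L^1$ norms $\prec\|u\|\|v\|$. Apply Theorem 4.5(c), the Poincaré inequality on each square, and Bernstein's inequality. We may replace $t^{j+1}(y)$ by a variable of law $\pi_{j+1}$ independent of $y$, at cost $\tilde O(\theta)\|u\|\|v\|$.
3. Replace the middle $G$ by $G'=PGP+Q\xi^{-1}Q$. By (14) and (15), its entries between channel vectors change by $O(\beta)$.
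4. Replace $u,v$ by $Pu,Pv$ in both terms, using (18).

It remains to compare $P\hat F_jP$ with the $\pi_{j+1}$-average of the matrix
$$\sum_{q-p+p'-q'=0}s_t(p,q)\,G'_{qq'}\,s_t(q',p'),\qquad p,p'\in\Lambda .$$
Its terms are of three kinds.

- **Terms with $q=q'$.** These have $p=p'$. For $p\in\Lambda$ and $\kappa=q/R$,
$$s_t(p,q)=\alpha(\kappa)\big(-t_0|\kappa|^2+\hat p^T\Theta\kappa\big)+\tilde O(\theta).$$
Pairing $q$ with $-q$ cancels the cross term in the square. The result is $\hat F_j(p)+\tilde O(\theta\beta^{-6})$.
- **The other trivial quadruples.** These have $(q,q')=(p,p')$ or $(q,q')=(-p',-p)$. The function $s_t$ is a sum of boundedly many products of a function of each argument. So these terms form a matrix of norm $\prec\|G\|\lesssim\beta^4$. Removing diagonal and antidiagonal entries that were counted twice preserves this bound.
- **The remaining terms.** Here $(-p,q,-q',p')$ is a nontrivial quadruple from $\Lambda$, and $G_{qq'}\prec1/M$. By (B), the row and column sums are $\prec\beta^4$.

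This proves (21). By (16), the total drift is $\tilde O(\beta)$ in general, and $\tilde O(\beta^{3/2})$ if $x$ or $x'$ lies in $\mathcal T_Q$. For large $b_0$, (15) therefore still holds at time $\tau$. The claim follows.

*Step 4: reaching a prescribed endpoint.* The resolvent identity and (13) give
$$|F_j(Z)-F_j(Z')|\prec(\rho/\eta+\rho'/\eta')\,|Z-Z'| .$$
By (12), $\sum g^2\rho_j/\eta_j\lesssim\log N$ as long as $\eta_j\ge1$. So trajectories with admissible starting points separate by a factor of at most $\exp(\tilde O(1))$. Apply the claim to a sufficiently fine net of admissible points. The net has size $\exp(\tilde O(1))$, so the union bound succeeds for large $b_0$. W.o.p., (15) then holds with doubled right side on every trajectory that has an admissible start and satisfies $\eta_N\ge\eta_*$.

For $\eta\in[\eta_*,\eta_*M]$, solve the recursion backward from $Z_N=i\eta I$. Each step is a contraction on $\{\mathrm{Im}\,Z\succeq\eta_*I\}$, because $g^2|\Lambda|\prec g$. So $Z_0$ depends continuously on $\eta$. At $\eta=\eta_*M$ we have $|F_j|\prec1+|\Lambda|/\eta\prec\beta^{-2}$, and $Z_0$ is admissible.

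We show that whenever $Z_0$ is admissible, both defining inequalities are strict. The argument for (18) shows that a unit eigenvector of $H_N$ with eigenvalue in $[-\eta,\eta]$ has $Q$-part $\prec\beta^2$. The assumed eigenvalue count thus gives $\rho_N\gtrsim\ell^{-3}$. Hence $\rho_j\ge\rho_0/2\gtrsim\ell^{-3}$ for all $j$. By (12),
$$\eta_0\ge\eta+M\rho_0/4,\qquad\sum_{p\in\Lambda}|(G_0)_{pp}|^2\le\rho_0/\eta_0\le4/M .$$
Use Cauchy–Schwarz where $|\xi|\le2|Z_0|+M$, and the bound $|(G_0)_{pp}|\le2/|\xi|$ elsewhere. With (A) and (15), this gives
$$|F_j|\prec1+\sqrt{|Z_0|/M},$$
with an exponent independent of $C_0$. Summing the recursion yields $|Z_0|\le\frac32\eta+\ell^{C'}M$, where $C'$ is independent of $C_0$. Choose $C_0=C'+4$. Both inequalities are then strict.

By continuity, $Z_0$ remains admissible down to $\eta=\eta_*$. The conclusion follows from (14) and (15). □

We can now combine these results.

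*Proof of Theorem 3.2.* We may assume $\delta\le1/3$. Take $\ell=N^c$ with $c$ small. An integer of size $O(N)$ has $N^{o(1)}$ representations as a sum of two squares, so every $i\le N^{1-\delta}$ is tame. Apply Lemma 4.6, where $M\asymp i^2/N$. □

*Proof of Theorem 3.1.* Take $\delta=1/3$. By Lemma 4.6, only indices with $R_i^2>\ell^{C_1}$ matter, and these have $R_i^2\asymp i$. Choose the constant of the theorem so large that $K^{3/2}/N\le\beta^{70}$. Let $r_2(j)$ count the representations of $j$ as a sum of two squares. We use the classical bound $\sum_{j\le x}r_2(j)^2\lesssim x\log x$ and discard three sets of indices $i\le K$.

First discard the indices that are not tame. Let $r_2^+(j)=\sup_{t\ge1}t^{-1}\sum_{|j'-j|\le t}r_2(j')$. Cauchy–Schwarz and the Hardy–Littlewood maximal inequality give $\sum_{i\le K}r_2^+(\nu_i)\lesssim K\log K$. So $O(K/\ell^2)$ indices are discarded.

Next discard $i$ if, for some $0<t\le K$, fewer than $t/\ell^2$ of the numbers $R_j^2$ lie within $t$ of $R_i^2$. These intervals have a subcover with overlap at most two, and it lies in an interval of length $O(K)$. So again $O(K/\ell^2)$ indices are discarded.

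Finally put $\Gamma=\beta^{-11}$ and $W=C\beta^{-6}i^2/N$, so that $W\le\beta^{60}\sqrt i$. Discard $i$ if $\nu_i$ satisfies the second alternative of Lemma 4.7. This affects $O(\Gamma^5\sqrt K\cdot\beta^{60}\sqrt K)=O(\beta^5K)$ values of $\nu_i$. By Cauchy–Schwarz it affects $O(K/\ell^2)$ indices.

At most $K/\ell$ indices have been discarded. Let $i$ be a remaining index, with $R$ and $v$ as in Lemma 4.6. If $M<\beta^{-20}$, that lemma gives $\sqrt N\|u_i\|_\infty\prec\beta^{-10}$.

Otherwise we apply Theorem 4.8, which w.o.p. holds at all grid radii satisfying its deterministic hypotheses. We have $Mg\lesssim K^3/N^2$. Condition (A) follows from tameness and $|\nu_i-R^2|\prec M$. Condition (B) follows from the first alternative of Lemma 4.7.

To check the eigenvalue count, let $1\le t\le cR^2$, and let $f$ lie in the span of the $u_j$ with $|R_j^2-R_i^2|\le t$. By Lemma 4.4 and (4),
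$$\|Sf\|^2=\langle f,\mathcal Af\rangle_{\mathcal C}-\langle f,(L-E)f\rangle_{\mathcal C}\gtrsim E\|f\|_{\mathcal C}^2,\qquad\|HSf\|\lesssim t\|Sf\| .$$
So $H_N$ has at least $t/\ell^2$ eigenvalues in $[-Ct,Ct]$. This suffices, since $\eta_*M=o(R^2)$.

Put $G=(H_N-i\eta_*)^{-1}$. By Theorem 4.8, (13) and (10),
$$|v(y)|\le\|G^*\delta_y\|\,\|(H_N-i\eta_*)v\|\prec\eta_*^{1/2}.$$
In both cases, $\sqrt N\|u_i\|_\infty$ is at most a fixed power of $\ell$. □

*Proof of Corollary 3.3.* The functions $\sqrt{|\mathcal C|}\,u_i$, $i\in T$, are orthonormal for the uniform law on $\mathcal C$ and bounded by $\mu(T)$. By [19, Theorem 12.32], $m\ge C\mu(T)^2s\log^4N$ samples give a restricted isometry constant of order $2s$ below $\sqrt2-1$, with the stated probability. Both cases meet this condition. The error bound is then [20, Theorem 1.1]. □

## 5 Conclusion

For KNN graphs with large fixed $k$ on the square torus, almost all of the first $N^{2/3}/\mathrm{polylog}\,N$ eigenvectors of the largest component are flat up to logarithms. On those frequencies, uniform vertex sampling performs like the partial Fourier ensemble, again up to logarithms. The proof does not cover small values such as the $k=5$ used in [1], or domains with a boundary. It also leaves open whether the exceptional indices can be removed and whether the exponent $2/3$ can be raised.
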